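# A Short Proof of the Generalized Jacobian Theorem for the OSCAR and SLOPE Models Using a Finite Closed Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

The semismooth Newton approach to the OSCAR and SLOPE regression models rests on a theorem of Luo, Sun, Toh and Xiu. It says that an explicit matrix-valued multifunction is upper semicontinuous and linearizes the proximal mapping of the sorted $\ell_1$-norm exactly near every point. The published proof combines a perturbation lemma of Han and Sun with a case analysis of how sorting responds to perturbations. In this paper, we prove the full theorem with neither. Each of the matrices is the slope of an affine function that agrees with the proximal mapping on a closed set, and finitely many of these sets cover the space. Deleting the sets that miss a given point leaves the required neighborhood. Beyond elementary calculus, convexity and linear algebra, the proof uses only the rearrangement inequality and the continuity of the projection onto a closed convex set.

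**Keywords:** OSCAR, SLOPE, Proximal Mapping, Generalized Jacobian, Semismoothness

## 1. Introduction

In a regression with many correlated predictors, one often wants to discard the irrelevant ones and to give similar ones coefficients of equal size. Both effects can be obtained by penalizing each coefficient according to its rank. The SLOPE model of Bogdan et al. (2015) does this by solving

$$\min_{x\in\mathbb R^n}\ \frac12\|Ax-b\|^2+\kappa_\lambda(x),\qquad \kappa_\lambda(x):=\sum_{i=1}^n\lambda_i|x|^\downarrow_i, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are the data, $\lambda_1\ge\cdots\ge\lambda_n\ge0$, and $|x|^\downarrow$ lists the magnitudes of the entries of $x$ from largest to smallest. Weights in arithmetic progression give the OSCAR model of Bondell and Reich (2008).

Luo et al. (2019) solve (1) by an augmented Lagrangian method with semismooth Newton inner iterations. Their Newton matrices come from a computable multifunction $\mathcal M$, which stands in for the derivative of the proximal mapping $\mathrm{Prox}_{\kappa_\lambda}$. Their main theorem (Theorem 1 of that paper) justifies this choice and is our subject. Their convergence statements for the outer iterations are drawn from the general theory of augmented Lagrangian methods and are not revisited here.

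The multifunction $\mathcal M$ is built from the HS-Jacobian, introduced by Han and Sun (1997) for projections onto polyhedra. The same construction is the starting point of Lin et al. (2019) for the clustered lasso, of Li and Li (2020) for the projection onto a ball of $\kappa_\lambda$, and of Xiao et al. (2026) for spectral risk measures. The only earlier proof of the theorem that we know is that of Luo et al. (2019). It quotes from Bogdan et al. (2015) the reduction of $\mathrm{Prox}_{\kappa_\lambda}$ to a sorting step and a projection, and then studies the two separately. The projection is handled by quoting Lemma 2.1 of Han and Sun (1997). The sorting is handled by estimating, in three cases, the gaps between the magnitudes of the entries. The two local results are then composed.

We show that neither local analysis is needed. A matrix of $\mathcal M$ is specified by a signed permutation and an index set. We fix this pair and consider all the points at which it may be used. These points form a closed set, on which $\mathrm{Prox}_{\kappa_\lambda}$ is given by a single affine formula. There are finitely many pairs, and the theorem follows.

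The ingredients are classical. The reduction by sorting, which we reprove in one display, is due to Bogdan et al. (2015) and Zeng and Figueiredo (2014). The decomposition of a polyhedral projection into affine pieces is standard (see, e.g., Robinson, 1992). So is the observation that a piece which is inactive at a point stays inactive nearby (see, e.g., Scholtes, 2012). Our contribution is to see that the definition of $\mathcal M$ already supplies closed pieces, with the sorting included, so that one use of this observation gives both the upper semicontinuity and the exact linearization.

Section 2 defines $\mathcal M$ and states the theorem. Section 3 recovers the consequence needed by the Newton method, and Section 4 compares the two proofs. The complete proof is in Appendix A.

## 2. The generalized Jacobian of the proximal mapping and its cells

Fix $\lambda\in\mathbb R^n$ with $\lambda_1\ge\cdots\ge\lambda_n\ge0$. Ties and zeros are allowed. We use two textbook facts.

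**(F1)** For all $u,v\in\mathbb R^n$, one has $\langle u,v\rangle\le\langle|u|^\downarrow,|v|^\downarrow\rangle$, or equivalently $\|u-v\|\ge\big\||u|^\downarrow-|v|^\downarrow\big\|$. This is the rearrangement inequality (Hardy et al., 1952, Theorem 368), applied to $|u|$ and $|v|$.

**(F2)** The Euclidean projection onto a nonempty closed convex subset of $\mathbb R^n$ is well defined and continuous.

Let $\mathbf\Pi^s_n$ denote the finite group of $n\times n$ signed permutation matrices, all of which are orthogonal. By (F1), $\kappa_\lambda(x)=\max_{\pi\in\mathbf\Pi^s_n}\langle\lambda,\pi x\rangle$ is convex. Hence the minimizer

$$\mathrm{Prox}_{\kappa_\lambda}(y):=\arg\min_{u}\Big\{\frac12\|u-y\|^2+\kappa_\lambda(u)\Big\}$$

exists and is unique for each $y\in\mathbb R^n$.

The following definitions are those of Luo et al. (2019). The matrices that sort $y$ form the nonempty set $\Pi^s(y):=\{\pi\in\mathbf\Pi^s_n\mid\pi y=|y|^\downarrow\}$. Let $B$ be the invertible matrix given by

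$$Bx=(x_1-x_2,\ \ldots,\ x_{n-1}-x_n,\ x_n)^\top,$$

so that $Bx\ge0$ if and only if $x=|x|^\downarrow$. For $w\in\mathbb R^n$, write $q_w(x):=\frac12\|x-w\|^2+\lambda^\top x$ and put

$$x_\lambda(w):=\arg\min_x\{q_w(x)\mid Bx\ge0\},\qquad z_\lambda(w):=(BB^\top)^{-1}B\big(w-\lambda-x_\lambda(w)\big).$$

As $B$ is invertible, the definition of $z_\lambda$ says exactly that

$$w-\lambda=x_\lambda(w)+B^\top z_\lambda(w). \tag{2}$$

The admissible index sets at $w$ are

$$\mathcal K(w):=\Big\{\Gamma\ \Big|\ \{i\mid z_\lambda(w)_i\ne0\}\subseteq\Gamma\subseteq\{i\mid(Bx_\lambda(w))_i=0\}\Big\}.$$

For $\Gamma\subseteq\{1,\ldots,n\}$, let $B_\Gamma$ consist of the rows of $B$ indexed by $\Gamma$. Let $P_\Gamma:=I-B_\Gamma^\top(B_\Gamma B_\Gamma^\top)^{-1}B_\Gamma$ be the orthogonal projector onto $\ker B_\Gamma$, with $P_\emptyset=I$. The generalized Jacobian is

$$\mathcal M(y):=\{\pi^\top P_\Gamma\pi\mid\pi\in\Pi^s(y),\ \Gamma\in\mathcal K(\pi y)\}. \tag{3}$$

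**Theorem 1 (Luo et al., 2019)** *The multifunction $\mathcal M$ is upper semicontinuous, and its values are nonempty compact sets of symmetric positive semidefinite matrices. In addition, each $y\in\mathbb R^n$ has a neighborhood $U$ such that*

$$\mathrm{Prox}_{\kappa_\lambda}(y')-\mathrm{Prox}_{\kappa_\lambda}(y)=M(y'-y)\qquad\text{for all }y'\in U\text{ and }M\in\mathcal M(y'). \tag{4}$$

To prove this, we attach to each $\pi\in\mathbf\Pi^s_n$ and $\Gamma\subseteq\{1,\ldots,n\}$ the *cell*

$$D_{\pi,\Gamma}:=\{y\in\mathbb R^n\mid\pi\in\Pi^s(y),\ \Gamma\in\mathcal K(\pi y)\}.$$

Then (3) reads

$$\mathcal M(y)=\{\pi^\top P_\Gamma\pi\mid y\in D_{\pi,\Gamma}\}. \tag{5}$$

Appendix A shows that the cells form a closed cover of $\mathbb R^n$, and that $\mathrm{Prox}_{\kappa_\lambda}$ agrees on $D_{\pi,\Gamma}$ with an affine function of slope $\pi^\top P_\Gamma\pi$.

**Remark 2** Theorem 1 is not an instance of the known semismoothness of piecewise affine maps with respect to the Clarke Jacobian, because $\mathcal M$ can be larger. Take $n=2$, $\lambda=e:=(1,1)^\top$ and $y=2e$. The proximal mapping is soft thresholding and equals $y'\mapsto y'-e$ near $y$, so its Clarke Jacobian at $y$ is $\{I\}$. On the other hand, $x_\lambda(y)=e$ and $z_\lambda(y)=0$, so $\mathcal M(y)=\{I,\frac12ee^\top\}$. The extra matrix comes from the cell $D_{I,\{1\}}=\{te\mid t\ge1\}$. Such cells with empty interior need no special treatment in our proof.

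## 3. The consequence for the semismooth Newton method

The Newton method uses Theorem 1 through the following notion. Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, and let $\mathcal J$ be an upper semicontinuous multifunction whose values are nonempty compact sets of $n\times n$ matrices. For $\gamma>0$, call $F$ *$\gamma$-order semismooth with respect to $\mathcal J$* if, at each $y$, it is directionally differentiable and

$$\sup_{V\in\mathcal J(y+d)}\|F(y+d)-F(y)-Vd\|=O(\|d\|^{1+\gamma})\qquad\text{as }d\to0.$$

**Corollary 3 (Luo et al., 2019)** *For every $\gamma>0$, the mapping $\mathrm{Prox}_{\kappa_\lambda}$ is $\gamma$-order semismooth with respect to $\mathcal M$.*

**Proof.** Proximal mappings of finite convex functions are $1$-Lipschitz (Moreau, 1965), and by (4) the remainder vanishes for small $d$. Now fix $y$ and $d$. For $t$ in some interval $(0,t_0)$, equation (4) places the quotient

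$$t^{-1}\big(\mathrm{Prox}_{\kappa_\lambda}(y+td)-\mathrm{Prox}_{\kappa_\lambda}(y)\big)$$

among the finitely many vectors $\pi^\top P_\Gamma\pi d$. The quotient is continuous in $t$, hence constant on that interval. Thus the directional derivative exists. ∎

## 4. Discussions

We have proved the generalized Jacobian theorem for all weights allowed in the original statement. Three parts of the earlier argument have been removed.

First, the earlier proof obtains the stability of $\Pi^s(y)$ from a radius built out of the distinct magnitudes of $y$. It has separate cases for $y=0$, for $y$ with no zero entry, and for nonzero $y$ with a zero entry. Here it suffices that $B\pi y\ge0$ is a closed condition.

Second, the earlier proof imports the Han–Sun lemma to compare the solutions and index sets of two nearby quadratic programs. Here we apply $P_\Gamma$ to (2) at a single point. The resulting affine function depends only on $(\pi,\Gamma)$, so (4) is a subtraction. It holds with $M=\pi^\top P_\Gamma\pi$ for any two points of $D_{\pi,\Gamma}$, however far apart.

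Third, there are no local statements to compose and no neighborhoods to reconcile across different sorting matrices. One explicit open set gives both (4) and the inclusion $\mathcal M(y')\subseteq\mathcal M(y)$.

The lemma of Han and Sun covers arbitrary polyhedra, where multipliers need not be unique, and we do not replace it in that generality. Our argument takes advantage of the invertibility of $B$, which makes the multiplier an explicit continuous function.

## Appendix A.

This appendix contains the whole proof of Theorem 1. It uses (F1), (F2) and the definitions of Section 2.

**Proof of Theorem 1.**

*Step 1: the cells are closed and cover $\mathbb R^n$.* Completing the square in $q_w$ shows that $x_\lambda(w)$ is the projection of $w-\lambda$ onto $\{x\mid Bx\ge0\}$. By (F2), $x_\lambda$ and $z_\lambda$ are continuous. Therefore

$$D_{\pi,\Gamma}=\{y\mid B\pi y\ge0,\ \ B_\Gamma x_\lambda(\pi y)=0,\ \ z_\lambda(\pi y)_i=0\text{ for all }i\notin\Gamma\}$$

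is closed.

Given $y$, choose $\pi\in\Pi^s(y)$, and write $x=x_\lambda(\pi y)$ and $z=z_\lambda(\pi y)$. Let $e_i$ be the $i$th unit vector. If $(Bx)_i>0$, then $x+tB^{-1}e_i$ is feasible for small $t$ of either sign. The minimality of $x$ and (2) then give

$$0=\langle\nabla q_{\pi y}(x),B^{-1}e_i\rangle=-\langle B^\top z,B^{-1}e_i\rangle=-z_i.$$

Thus $y\in D_{\pi,\Gamma}$ for $\Gamma=\{i\mid(Bx)_i=0\}$.

*Step 2: on each cell,*

$$\mathrm{Prox}_{\kappa_\lambda}(y)=\pi^\top P_\Gamma(\pi y-\lambda),\qquad y\in D_{\pi,\Gamma}. \tag{6}$$

Let $y\in D_{\pi,\Gamma}$, and again write $x=x_\lambda(\pi y)$ and $z=z_\lambda(\pi y)$. In the decomposition $\pi y-\lambda=x+B^\top z$, the first term lies in $\ker B_\Gamma$. The second is a combination of the rows of $B_\Gamma$, so it is orthogonal to $\ker B_\Gamma$. Hence $x=P_\Gamma(\pi y-\lambda)$. Moreover, for every $u\in\mathbb R^n$,

$$\frac12\|u-y\|^2+\kappa_\lambda(u)\ \ge\ q_{\pi y}(|u|^\downarrow)\ \ge\ q_{\pi y}(x)\ =\ \frac12\|\pi^\top x-y\|^2+\kappa_\lambda(\pi^\top x).$$

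The three relations use, in order, (F1) with $|y|^\downarrow=\pi y$, the minimality of $x$, and $|\pi^\top x|^\downarrow=x$. So $\mathrm{Prox}_{\kappa_\lambda}(y)=\pi^\top x$, which is (6).

*Step 3: conclusion.* Fix $y$. By (5) and Step 1, $\mathcal M(y)$ is nonempty and finite, hence compact. Its elements are orthogonal projectors, hence symmetric and positive semidefinite. Put

$$U:=\mathbb R^n\setminus\bigcup\{D_{\pi,\Gamma}\mid y\notin D_{\pi,\Gamma}\}.$$

This set contains $y$, and it is open because finitely many closed sets have been removed.

Let $y'\in U$ and $M\in\mathcal M(y')$, say $M=\pi^\top P_\Gamma\pi$ with $y'\in D_{\pi,\Gamma}$. This cell meets $U$, so it contains $y$ as well. By (5), $M\in\mathcal M(y)$. Thus $\mathcal M(y')\subseteq\mathcal M(y)$ for all $y'\in U$, which gives upper semicontinuity. Subtracting (6) at $y$ from (6) at $y'$ gives (4). ∎
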